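# On the use of pairwise differences when the fixed effects are determined in equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sender and receiver effects of dyadic models are often motivated as equilibrium objects, yet the theory of pairwise differences estimators takes them to be independent of the dyadic shocks. We drop this assumption in the logit model. Each node has an unknown convex cost of its degree, and the effects are market-clearing prices that may depend on every shock. For sparse networks, the law of the network given its degrees approaches the conditional logit law in total variation, uniformly over all costs. The pairwise differences estimator and both of its Hájek-projection variance estimators therefore remain valid. For dense networks this fails, and the estimator acquires a bias of the order of its standard error. We derive that bias and a new variance bound, which accounts for not knowing how the effects respond to the shocks. When the bound is finite, a reweighted pairwise differences estimator is asymptotically unbiased and attains it.

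## 1. Introduction

Dyadic regressions almost always include one effect for the sender and one for the receiver. Economic theory often interprets these effects as prices. They are the multilateral resistance terms of the gravity model (Anderson and van Wincoop, 2003), and the payoffs that clear a market with transfers (Shapley and Shubik, 1971). Prices respond to shocks: an agent who draws several attractive partners becomes more expensive for everyone else.

The econometric theory excludes this response. Szini (2023) motivates the effects by multilateral resistance, assumes that they are independent of the shocks, and uses U-statistics to obtain the limit law of a pairwise differences estimator in a linear model. She proposes two variance estimators, based on two Hájek projections, and presents the argument as a template for non-linear models. The same independence underlies the logit estimators of Charbonneau (2017), Graham (2017), Jochmans (2018) and Szini (2026). These avoid the incidental parameter bias studied by Fernández-Val and Weidner (2016).

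In the linear model, independence of the effects is harmless, because they cancel from the differenced outcome whatever determines them. In the logit model they cancel only from a conditional probability, and the calculation of that probability uses independence. This paper asks whether differencing still works when the effects clear a market. We let every node have its own unknown convex cost of forming links. Linear costs give the usual model, while other costs describe congestion, quotas and capacities.

The answer depends on the density of the network.

1. **Sparse networks.** Given its degrees, the equilibrium network is asymptotically indistinguishable from a network with exogenous effects (Theorem 1). The costs are unrestricted, and the result covers comparable degrees of any order between one and $o(N)$. Standard inference remains valid (Theorem 2).
2. **Dense networks.** The pairwise differences estimator has an asymptotic bias, equal to the total influence of the dyads that set the prices (Theorem 3). In a simple design, a nominal 5% test can reject more than 60% of the time.
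3. **A correction and its price.** Under a rank condition, a reweighted estimator removes the bias without knowledge of the costs (Theorem 4). No estimator that is regular in the costs has a smaller variance. If the rank condition fails, no such estimator has a limit law with finite variance (Theorem 5).

We know of no earlier distribution theory for differencing estimators with effects of this kind. Gao, Li and Xu (2026) study identification with strategic interactions that enter through endogenous covariates. Logit formulas for matching markets were obtained by Choo and Siow (2006) with separable shocks, and by Menzel (2015) without transfers. Chiappori, Nguyen and Salanié (2026) note the lack of theory for transfers with pair-specific shocks. With all degrees fixed, our model is a perturbed optimizer in the sense of Papandreou and Yuille (2011). With a single sender facing a quota, it is the Pareto sampling of Rosén (1997), which Bondesson, Traat and Lundqvist (2006) compare with conditional Poisson sampling.

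The closest technical antecedent is Mordant (2026). He derives the law of a shortest-path dual solution of the homogeneous assignment problem and analyses the resulting matrix-tree determinant. Conditioning on an optimal basis goes back at least to Dyer, Frieze and McDiarmid (1986). Lemma 1 adapts this change of variables to convex costs. The main work is to control the resulting density with covariates, endogenous degrees and arbitrary costs.

Section 2 presents the model and Section 3 the estimator. Section 4 studies the distribution of the network, and Section 5 gives the asymptotic theory of the estimators. Section 6 works out an example and Section 7 concludes.

**Notation.** Each of $N$ agents gives rise to two nodes, a sender and a receiver. The letters $i,l$ denote senders, $j,k$ receivers, and $v$ either. A dyad is $e=(i,j)$ with $i\ne j$, and $e\ni v$ means that $v$ is an endpoint of $e$. A network $y$ has degrees $d_v$, largest degree $\Delta$, smallest positive degree $d_{\min}$ and $M$ links. We put
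$$\ell=1+\frac{\log N}{d_{\min}},\qquad \eta=\frac{\ell^4\Delta^2}{M},$$
with $\eta=\infty$ for the empty network. Lipschitz constants and the Wasserstein distance $\mathcal W$ refer to the Hamming distance $|y-y'|$. The logistic distribution function is $\Lambda$. Positive constants $c,C$ depend only on the bounds in the assumptions and on the number of covariates.

## 2. A model of dyadic interactions with equilibrium effects

A link on dyad $e$ generates the surplus $V_e=X_e'\beta_0+U_e$.

**Assumption 2.1.** The $U_e$ are i.i.d. standard logistic. The covariates $X_e$ and the parameter $\beta_0$ are non-random and bounded uniformly in $N$.

**Assumption 2.2.** Each node has a non-random convex cost $\phi_v:\{0,\dots,N-1\}\to\mathbb R$. The observed network $Y$ maximizes
$$\sum_e y_eV_e-\sum_v\phi_v(d_v(y)).\tag{1}$$

All primitives may depend on $N$, and the costs may be related to the covariates in any way. Random covariates and costs that are independent of the shocks are covered by conditioning. Only $Y$ and $X$ are observed.

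Write $m_v(n)=\phi_v(n)-\phi_v(n-1)$, with $m_v(0)=m_v(1)$ and $m_v(N)=m_v(N-1)$. Let $I_v(n)=[-m_v(n+1),-m_v(n)]$. We say that effects $t\in\mathbb R^{2N}$ *support* $y$ if
$$V_{ij}+t_i+t_j\ \begin{cases}\ge0&\text{when }y_{ij}=1,\\ \le0&\text{when }y_{ij}=0,\end{cases}\qquad t_v\in I_v(d_v(y))\ \text{ for all }v.\tag{2}$$
This is a competitive equilibrium. Node $v$ charges $-t_v$ per link and supplies the number of links it prefers at that price. A link forms when its surplus covers both prices.

The first part of (2) is the familiar two-way logit equation. If $\phi_v$ is linear, then $t_v$ is a constant. Otherwise $t_v$ is generally a function of all the shocks.

For any $t$, put $p_e=\Lambda(X_e'\beta_0+t_i+t_j)$ and $w_e=p_e(1-p_e)$. Let $P_t$ be the law of independent links with probabilities $p_e$. Under every $P_t$, the law of the network given its degrees $d$ is the *conditional logit law*
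$$G_d(y)\propto\exp\Big(\sum_e y_eX_e'\beta_0\Big)\,1\{d(y)=d\}.$$

## 3. A pairwise differences estimator

A tetrad $q$ consists of two senders $i<l$ and two receivers $j<k$ belonging to four distinct agents. We identify it with its four dyads. Let $\epsilon_{qe}=1$ for $e=(i,j),(l,k)$, and $\epsilon_{qe}=-1$ for $e=(i,k),(l,j)$. For an array $x$, write $\tilde x_q=\sum_{e\in q}\epsilon_{qe}x_e$.

Put $Z_q=\tilde y_q/2$ if $|\tilde y_q|=2$, in which case $q$ is *informative*, and $Z_q=0$ otherwise. For bounded instruments $W_q$, define
$$g_q(\beta)=Z_qW_q\Lambda(-Z_q\tilde X_q'\beta),\qquad S=\sum_qg_q,\qquad H=-\frac{\partial S}{\partial\beta'},\qquad S_e=\sum_{q\ni e}g_q.$$
Functions written without an argument are evaluated at $\beta_0$.

The *pairwise differences estimator* $\hat\beta$ solves $S(\hat\beta)=0$ with $W_q=\tilde X_q$. The two Hájek projections of Szini (2023), on ordered and on unordered pairs, lead to
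$$\Omega_1=\sum_eS_eS_e',\qquad \Omega_2=\sum_{i<j}(S_{ij}+S_{ji})(S_{ij}+S_{ji})'.$$
The corresponding variance estimators are $\hat\Sigma_a=H^{-1}\Omega_aH^{-1}$, $a=1,2$, evaluated at $\hat\beta$.

**Assumption 3.1.** With $W_q=\tilde X_q$, the smallest eigenvalue of $H/M^2$ exceeds a positive constant with probability tending to one.

## 4. The distribution of the equilibrium network

### 4.1. An exact formula

**Lemma 1.** *Under Assumptions 2.1 and 2.2, the following hold almost surely.*

*(i) The maximizer $Y$ is unique, and it is the only network with supporting effects. One supporting vector, denoted $t$ from now on, has the largest sender effects and the smallest receiver effects.*

*(ii) Call a sender a root if $t_i=\max I_i(d_i)$, and a receiver a root if $t_j=\min I_j(d_j)$. Let $R$ be the set of roots. The dyads with $V_{ij}+t_i+t_j=0$ form a spanning forest $F$ with one root in each tree. When $F$ is oriented towards the roots, senders point along absent dyads and receivers along present dyads.*

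*Moreover, on the configurations described in (ii), the law of $(Y,F,t)$ is*
$$P_t(y)\prod_{e\in F}p_e^{1-y_e}(1-p_e)^{y_e}\prod_{v\notin R}1\{t_v\in I_v(d_v)\}\,dt_v.\tag{3}$$

*Proof.* See Appendix B.1.

The dyads of $F$ are those that set the prices. Given $(d,F,t)$, the network has law $G_d$ conditioned on prescribed values on these fewer than $2N$ dyads. With linear costs, every node is a root and $F$ is empty.

### 4.2. Asymptotic equivalence with the conditional logit

When degrees are bounded, $F$ may contain most of the links, so it cannot simply be ignored. We sum over it instead. This first requires a bound showing that no node has an extreme effect relative to its degree. Set $X_{ii}=0$ and
$$\sigma_j=\frac{e^{t_j}}{\sum_ke^{t_k}},\qquad \mu_{ij}=e^{X_{ij}'\beta_0+t_i+t_j},\qquad \mu_i=\sum_k\mu_{ik}.$$

**Lemma 2.** *Under Assumptions 2.1 and 2.2, outside an event of probability at most $CN^{-2}$, the inequality $(\Delta+\log N)^2\le cM$ implies*
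$$\sigma_j\le C\,\frac{d_j+\log N}{M},\qquad \mu_i\le C(d_i+\log N)\qquad\text{for all }i,j.\tag{4}$$

*Proof.* See Appendix B.2.

**Theorem 1.** *Under Assumptions 2.1 and 2.2, for every $N$ and all convex costs,*
$$\mathbb E\,\big\|\mathcal L(Y\mid d)-G_d\big\|_{TV}\le C\,\mathbb E\big[\min(1,\eta)^{1/4}\big].$$

*Proof.* See Appendix B.3.

The quantity $\eta$ is observed. It tends to zero if $\Delta^2\log^4N=o(M)$. It also tends to zero if a positive fraction of nodes have links and their degrees share a common order that is $o(N)$.

Since $C$ does not depend on the costs, the theorem extends to feasible hard bounds on the degrees, by letting penalties grow at fixed $N$. When $\eta\to_p0$, any test that is valid conditionally on the degrees in the exogenous model stays asymptotically valid in equilibrium.

## 5. Asymptotic properties of the estimator and estimation

### 5.1. Sparse networks

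**Theorem 2.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\eta\to_p0$. Then, for $a=1,2$,*
$$\hat\Sigma_a^{-1/2}(\hat\beta-\beta_0)\to_d\mathcal N(0,I).$$

*Proof.* See Appendix B.4.

### 5.2. Dense networks

The next condition corresponds to the usual assumption of bounded fixed effects.

**Assumption 5.1.** All marginal costs satisfy $|m_v(n)|\le L$ for a known constant $L$.

At the equilibrium effects $t$, define
$$\pi_q=\frac{P_t(Z_q=1)P_t(Z_q=-1)}{P_t(Z_q\neq0)},\qquad s_e=\frac1{w_e}\sum_{q\ni e}\epsilon_{qe}\pi_qW_q,\qquad b_v=-\frac{\sum_{e\ni v}w_ep_es_e}{\sum_{e\ni v}w_e}.$$
Under $P_t$ we have $\mathrm{Cov}(g_q,y_e)=\epsilon_{qe}\pi_qW_q$, so $\sum_es_e(y_e-p_e)$ is the Hájek projection of $S$.

**Lemma 3.** *Let Assumptions 2.1, 2.2 and 5.1 hold, and let the instruments be bounded and depend on $Y$ only through $d$. Then*
$$S=S^\circ+\sum_{v\notin R}b_v+o_p(N^3),$$
$$H=\sum_ew_es_eX_e'+o_p(N^4),\qquad \Omega_a=\sum_ew_es_es_e'+o_p(N^6).$$
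*Here $S^\circ$ is the score from the tetrads that avoid $F$. Given $(d,F,t)$, the law of $S^\circ/N^3$ is within $o_p(1)$ of $\mathcal N(0,N^{-6}\sum_ew_es_es_e')$ in the bounded Lipschitz metric.*

*Proof.* See Appendix B.5.

**Theorem 3.** *Let Assumptions 2.1, 2.2, 3.1 and 5.1 hold, and take $W_q=\tilde X_q$. Then $\hat\beta-\beta_0=O_p(1/N)$ and, for $a=1,2$,*
$$\hat\Sigma_a^{-1/2}\Big(\hat\beta-\beta_0-H^{-1}\sum_{v\notin R}b_v\Big)\to_d\mathcal N(0,I).$$

*Proof.* See Appendix B.6.

The standard errors are thus correct, but the centering is not. The bias depends on $R$, which is determined by the unknown costs. Rather than estimate $R$, we choose instruments that make the $b_v$ negligible.

### 5.3. A corrected estimator

The usual within transformation removes a constant from each row and column. The formula for $b_v$ suggests removing a multiple of $p_e$ as well.

**Assumption 5.2.** There are possibly random vectors $a_v,\gamma_v$, with entries bounded by a known constant $L_1$, such that
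$$X^*_{ij}=X_{ij}-a_i-a_j-(\gamma_i+\gamma_j)p_{ij}$$
satisfies
$$\sum_v\Big(\Big|\sum_{e\ni v}w_eX_e^*\Big|+\Big|\sum_{e\ni v}w_ep_eX_e^*\Big|\Big)=o_p(N^2).$$

In words, the normal equations of a weighted regression have a bounded approximate solution. Put $\mathcal I_N=N^{-2}\sum_ew_eX_e^*X_e^{*\prime}$. The corrected estimator is computed in four steps.

1. Round $\hat\beta$ to a grid of mesh $N^{-1/2}$ with an independent uniform shift. Call the result $\bar\beta$.
2. Maximize the logit likelihood at $\bar\beta$ over effects in $[-L,L]^{2N}$. This gives $\hat p_e$, $\hat w_e$ and $\hat\pi_q$.
3. Fit each covariate by $a_i+a_j+(\gamma_i+\gamma_j)\hat p_{ij}$, using least squares with weights $\hat w_e$ and coefficients in $[-L_1,L_1]$. Call the residuals $\hat x_e$.
4. With $W_q=\hat\pi_q^{-1}\sum_{e\in q}\epsilon_{qe}\hat w_e\hat x_e$, set $\check\beta=\hat\beta+H(\hat\beta)^{-1}S(\hat\beta)$.

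**Theorem 4.** *Let the assumptions of Theorem 3 and Assumption 5.2 hold. Suppose that the smallest eigenvalue of $\mathcal I_N$ exceeds a positive constant with probability tending to one. Then $\hat{\mathcal I}=N^{-2}\sum_e\hat w_e\hat x_e\hat x_e'=\mathcal I_N+o_p(1)$, and*
$$N\,\hat{\mathcal I}^{1/2}(\check\beta-\beta_0)\to_d\mathcal N(0,I).$$

*Proof.* See Appendix B.6.

### 5.4. A variance bound

Fix a baseline with parameter $\beta_0$ and exogenous effects satisfying $|t_v^0|\le L-2$. Let $\bar d_v$ be its expected degrees. Call an estimator $T_N$ *regular* if $N(T_N-\beta_N)$ has the same limit law along every sequence of models with $\beta_N=\beta_0+h/N$ and
$$\phi_v(n)=-(t_v^0+h_v/N)\,n+\chi_v|n-r_v|.\tag{5}$$
Here $h$ is fixed, the $h_v$ are bounded, $\chi_v\in\{0,1\}$, and $|r_v-\bar d_v|\le N^{2/3}$. This is the usual notion of regularity, extended so that any node may have a target degree.

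**Theorem 5.** *Suppose that the baseline satisfies Assumption 2.1, and Assumption 5.2 with non-random coefficients, and that $\mathcal I_N\to\mathcal I$.*

*(i) If a regular estimator has a limit law with finite covariance matrix $\Sigma$, then $\mathcal I$ is nonsingular and $\Sigma\succeq\mathcal I^{-1}$.*

*(ii) If $\mathcal I$ is nonsingular and the baseline satisfies Assumption 3.1, then $\check\beta$ is regular with limit law $\mathcal N(0,\mathcal I^{-1})$.*

*Proof.* See Appendix B.7.

Not knowing how the effects respond to the shocks therefore costs one additional nuisance parameter per node, namely a slope on the link probability.

## 6. An analytical example

Let $N$ be even and $X_{ij}=A_iB_j$, where each attribute equals $1$ for half of the agents and $-1$ for the others. Let $\rho N+o(N)$ of the $2N$ nodes have cost $|n-N/2|$, with $0\le\rho<2$. The other nodes have zero cost.

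**Proposition 1.** *In this design, for $a=1,2$,*
$$\hat\Sigma_a^{-1/2}(\hat\beta-\beta_0)\to_d\mathcal N\big(-\rho\sinh(\beta_0/2),\,1\big).$$
*If $\rho\beta_0\ne0$, the left side of the inequality in Theorem 1 does not tend to zero, although $\eta=O_p(1)$.*

*Proof.* See Appendix B.8.

The condition $\eta\to_p0$ therefore cannot be weakened to boundedness. At $\beta_0=2$, the nominal 5% test has asymptotic size 22% when $\rho=1$, and its size approaches 65% as $\rho\to2$.

For $\beta_0\neq0$, the baseline $t^0=0$ has $X_e=(2p_e-1)/\tanh(\beta_0/2)$, so $\mathcal I=0$. By Theorem 5, no regular estimator with finite asymptotic variance exists in this design.

## 7. Conclusion and further research

In sparse networks, pairwise differencing removes market-clearing effects as well as it removes exogenous ones. In dense networks, the dyads that set the prices bring back a bias of the kind that differencing was meant to avoid. The matrix $\mathcal I$ determines whether this bias can be removed regularly, and at what cost in variance.

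Our results do not cover networks in which $\eta$ stays away from zero while marginal costs are unbounded. We have also kept $U_{ij}$ and $U_{ji}$ independent, and we do not claim that the exponent in Theorem 1 is optimal. These questions remain open.

## References

Anderson, J. E. and E. van Wincoop (2003): "Gravity with gravitas: A solution to the border puzzle," *American Economic Review*, 93, 170–192.

Bondesson, L., I. Traat and A. Lundqvist (2006): "Pareto sampling versus Sampford and conditional Poisson sampling," *Scandinavian Journal of Statistics*, 33, 699–720.

Chaiken, S. (1982): "A combinatorial proof of the all minors matrix tree theorem," *SIAM Journal on Algebraic and Discrete Methods*, 3, 319–329.

Charbonneau, K. B. (2017): "Multiple fixed effects in binary response panel data models," *The Econometrics Journal*, 20, S1–S13.

Chen, X. and X. Zhang (2023): "A near-linear time sampler for the Ising model with external field," *Proceedings of SODA*.

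Chiappori, P.-A., D. L. Nguyen and B. Salanié (2026): "The econometrics of matching with transferable utility: A progress report," arXiv:2604.16127.

Choo, E. and A. Siow (2006): "Who marries whom and why," *Journal of Political Economy*, 114, 175–201.

Dyer, M. E., A. M. Frieze and C. J. H. McDiarmid (1986): "On linear programs with random costs," *Mathematical Programming*, 35, 3–16.

Fernández-Val, I. and M. Weidner (2016): "Individual and time effects in nonlinear panel models with large N, T," *Journal of Econometrics*, 192, 291–312.

Gao, W. Y., M. Li and Z. Xu (2026): "Tractable identification of strategic network formation models with unobserved heterogeneity," arXiv:2603.08634.

Graham, B. S. (2017): "An econometric model of network formation with degree heterogeneity," *Econometrica*, 85, 1033–1063.

Jochmans, K. (2018): "Semiparametric analysis of network formation," *Journal of Business & Economic Statistics*, 36, 705–713.

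McKay, B. D. (1981): "Subgraphs of random graphs with specified degrees," *Congressus Numerantium*, 33, 213–223.

Menzel, K. (2015): "Large matching markets as two-sided demand systems," *Econometrica*, 83, 897–941.

Mordant, G. (2026): "A central limit theorem for the random assignment problem," arXiv:2608.05123.

Papandreou, G. and A. L. Yuille (2011): "Perturb-and-MAP random fields," *Proceedings of ICCV*.

Rosén, B. (1997): "On sampling with probability proportional to size," *Journal of Statistical Planning and Inference*, 62, 159–191.

Shapley, L. S. and M. Shubik (1971): "The assignment game I: The core," *International Journal of Game Theory*, 1, 111–130.

Stein, C. (1986): *Approximate Computation of Expectations*, Institute of Mathematical Statistics.

Szini, G. M. M. (2023): "On the use of U-statistics for linear dyadic interaction models," arXiv:2309.02089.

Szini, G. M. M. (2026): "A pairwise differencing distribution regression approach for network models," arXiv:2608.04983.

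van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

## Appendix A. Auxiliary results

### A.1. The conditional logit law in sparse networks

The next proof uses switchings (McKay, 1981) and a property known as coupling independence (Chen and Zhang, 2023).

**Lemma A.1.** *Let $G(y)\propto\prod_e\omega_e^{y_e}$ on the networks with degrees $d$, where the weights lie between two fixed positive constants and $\eta\le c$. Let $G'$ be $G$ or $G(\cdot\mid y_f=1)$ for some dyad $f$.*

*(a) $G(y_{ij}=1)\asymp d_id_j/M$. For $e\ne f$, $G(y_e=y_f=1)\le(1+C\eta)G(y_e=1)G(y_f=1)$.*

*(b) $\mathcal W(G,G')\le C$, and $\mathrm{Var}_{G'}(\sum_ea_ey_e)\le C\sum_ea_e^2G'(y_e=1)$ for every array $a$.*

*(c) If $\psi$ is $1$-Lipschitz, then $\mathbb E_G|\psi-\mathbb E_G\psi|\le C(\sqrt M+\ell\Delta^2)$.*

*Proof.* An *instance* is a law of the same form with prescribed degrees at most $\Delta$, with $m$ links, and with at most $h\ge\Delta$ forbidden pairs at each node. Conditioning on a link and deleting it gives an instance in which that pair is forbidden. We consider only instances with $\Delta h/m$ small, and we give diagonal pairs weight one.

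*Step 1: link probabilities.* For an allowed pair $(i,j)$, let
$$B(y)=\sum_{l,k}y_{lk}\frac{\omega_{ik}\omega_{lj}}{\omega_{ij}\omega_{lk}}\asymp m.$$
If $y_{ij}=1$, then for all but $O(\Delta h)$ links $(l,k)$ we may replace $(i,j),(l,k)$ by $(i,k),(l,j)$. This multiplies the probability by the corresponding term of $B$. Counting these switches from both ends gives
$$\mathbb E[y_{ij}B]\,(1+O(\Delta h/m))=\mathbb E\big[(1-y_{ij})\,\#\{(l,k)\text{ allowed and absent}:y_{ik}=y_{lj}=1\}\big].$$

The right side is at most $d_id_j$, so $\mathbb Ey_{ij}\le Cd_id_j/m$. Apply this bound successively to up to three links. It shows that the right side falls short of $d_id_j$ by at most
$$d_id_j\mathbb Ey_{ij}+C\sum_{l,k}\frac{d_id_k}{m}\frac{d_ld_j}{m}\Big(\frac{d_ld_k}{m}+1\{(l,k)\text{ forbidden}\}\Big)\le Cd_id_j\frac{\Delta h}{m}.$$
Hence
$$\mathbb E[y_{ij}B]=d_id_j\,(1+O(\Delta h/m)),\qquad \mathbb Ey_{ij}\asymp d_id_j/m.\tag{6}$$

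*Step 2: coupling.* Let $M_0=C_0\Delta(\Delta+\log N)$. Level $n$ consists of the instances with $h=\Delta+1+2n$ and $m\ge M_0-n$. For $n\le C_1\log N$, taking $C_0$ large makes (6) valid and all link odds smaller than any given $\varepsilon$. Define two quantities at level $n$:

- $u_n$ is the largest distance $\mathcal W$ between an instance and the same instance conditioned on a link.
- $x_n$ is the largest distance between two instances with the same forbidden set, whose degrees differ by moving one unit between two nodes on the same side.

Conditioning on the absence of a link moves a level-$n$ instance by at most $\varepsilon u_n$.

By choosing a uniform neighbour $k$ of $i$, we can write any instance as a mixture of its conditional laws given $y_{ik}=1$. Compare the laws given $y_{ij}=1$ and given $y_{ik}=1$. Delete these links, and forbid both pairs in both laws. This yields
$$u_n\le2+2\varepsilon u_{n+1}+x_{n+1}.$$

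Next take two instances with the extra unit at $j$ and at $k$ respectively. Expose a uniform neighbour of $j$ in the first and of $k$ in the second. By (6), these neighbours can be coupled to coincide with probability at least a constant $c_1$, which does not depend on $\varepsilon$. Delete the exposed links and forbid both pairs in both instances. The resulting instances are equal if the neighbours coincide, and otherwise differ by one moved unit. So
$$x_n\le2+2\varepsilon u_{n+1}+(1-c_1)x_{n+1}.$$

For small $\varepsilon$, the sequence $z_n=x_n+c_1u_n/2$ satisfies $z_n\le4+(1-c_1/2)z_{n+1}$. Also $z_n\le2N^2$. Taking $C_1$ large, and then $C_0$ large, gives $u_0\le C$.

*Step 3: conclusions.* Conditioning $G$ on at most $M-M_0$ links gives a level-$0$ instance. In particular $\mathcal W(G,G')\le C$, and $\sum_f|\mathrm{Cov}_{G'}(y_e,y_f)|\le CG'(y_e=1)$. This proves (b).

For (a), apply (6) to $G$ and to $G(\cdot\mid y_f=1)$. The remaining degrees do not increase, and $\mathbb E[B\mid y_e=1]$ changes by $O(1)$ by Step 2.

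For (c), reveal $M-M_0$ links in uniformly random order. The Doob martingale of $\psi$ has increments bounded by $C$. The unrevealed links change $\psi$ by at most $2M_0\le C\ell\Delta^2$. ∎

### A.2. The sum over forests

Given $(y,R,t)$, put $D_i=\sum_{k\ne i}(1-y_{ik})p_{ik}$ and $D_j=\sum_iy_{ij}(1-p_{ij})$. Let each non-root node independently draw an arrow, with probabilities
$$A(i,k)=\frac{(1-y_{ik})p_{ik}}{D_i}\quad(k\ne i),\qquad A(j,i)=\frac{y_{ij}(1-p_{ij})}{D_j}.$$
Roots have zero rows. By (3), the law of $F$ given $(y,R,t)$ is the law of these arrows conditioned to contain no cycle.

The directed matrix-tree theorem (Chaiken, 1982) states that the probability of no cycle is $\det(I-A)$. This equals $\det(I-K)$, where $K(j,k)=\sum_iA(j,i)A(i,k)$. The matrix $K$ is substochastic with zero diagonal. Summing (3) over $F$, the law of $Y$ given $(d,R,t)$ is proportional to $G_d\Psi$, where
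$$\Psi(y)=\det(I-K)\prod_{v\notin R}D_v.\tag{7}$$

**Lemma A.2.** *Let $\sigma$ be a positive probability vector, $\kappa=\mathbf 1-K\mathbf 1$ and $\bar K=K+\kappa\sigma'$. Suppose that $\bar K(j,k)\le C\sigma_k$ and that any two rows of $\bar K$ have common mass at least $c$. Let $\nu$ be the stationary law of $\bar K$. Then*
$$\det(I-K)=\theta\,\nu'\kappa,\qquad \theta=\det(I-\bar K+\mathbf 1\sigma')\asymp1.$$
*For two such matrices, the change in $\log\theta$ and the $L^1$ change in $\nu$ are at most*
$$C\sum_j\sigma_j\big(\|\bar K_1(j,\cdot)-\bar K_2(j,\cdot)\|_1+|\kappa_{1j}-\kappa_{2j}|\big).$$

*Proof.* The adjugate of $I-\bar K$ is a multiple of $\mathbf 1\nu'$. Hence $\det(I-\bar K+x\sigma')=\theta\,\nu'x$ for every vector $x$, which gives the identity.

Let $J=\bar K-\mathbf 1\sigma'$. Then $J^n=J\bar K^{n-1}$ has absolute row sums at most $2(1-c)^{n-1}$. So $Q=(I-J)^{-1}$ has bounded absolute row sums, and $Q=I+QJ$ gives $|Q(k,j)-1\{k=j\}|\le C\sigma_j$.

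These bounds hold along the segment between two such matrices, and along the segment from $\mathbf 1\sigma'$ to $\bar K$. Since $\nu'=\sigma'Q$, we have $d\log\theta=-\mathrm{tr}(Q\,d\bar K)$ and $d\nu'=\nu'(d\bar K)Q$. Integrate along these segments, using $\nu_j\le C\sigma_j$ and $\bar K(j,j)=\kappa_j\sigma_j$. ∎

### A.3. A conditional central limit theorem

The argument is the exchangeable pair method of Stein (1986). Let $G'$ be $G_d$ conditioned on the values on a possibly empty set $F$ of dyads. In this subsection the instruments are non-random, and all statistics use only tetrads that avoid $F$. Let $y^q$ be $y$ with the informative tetrad $q$ switched, and put
$$\Gamma=\tfrac12\sum_qg_q(y)\,(S(y)-S(y^q))'.$$

**Lemma A.3.** *Let $M\to\infty$ and $\Delta^2\le CM$. Then $H/M^2$, $\Omega_a/M^3$ and $\Gamma/M^3$ are bounded and $C/M$-Lipschitz on the support of $G'$.*

*Suppose that each is within $o_p(1)$ of its mean. Then $\Omega_a/M^3-\mathrm{Var}(S)/M^3\to_p0$. Moreover, $\mathrm{Var}(S)/M^3$ is bounded, and $S/M^{3/2}\to_d\mathcal N(0,\Sigma)$ along any subsequence on which it converges to $\Sigma$.*

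*Proof.* There are at most $M^2$ informative tetrads. At most $My_{ij}+d_id_j\le CM$ of them contain a given dyad, and $O(\Delta M)$ contain a given node. Two distinct dyads lie together in $O(\Delta)$ informative tetrads if they share a node, and in at most one otherwise.

These counts give the bounds and the Lipschitz property of $H$ and $\Omega_a$. The statistic $\Gamma$ is a sum over overlapping pairs $(q,q')$, with $q$ informative in $y$ and $q'$ informative in $y$ or $y^q$. A dyad $f$ belongs to $q$ in $O(M^2)$ such pairs. It belongs to $q'\setminus q$ in $O(M^2+\Delta M\cdot\Delta)$ pairs, where the two terms count the cases in which $f$ does not and does share a node with $q$. This gives the Lipschitz property of $\Gamma$.

Since $G'(y)g_q(y)=-G'(y^q)g_q(y^q)$, every function $\psi$ satisfies
$$\mathbb E[g_q\psi]=\tfrac12\mathbb E\big[g_q\,(\psi(y)-\psi(y^q))\big].\tag{8}$$
Thus $\mathbb ES=0$, $\mathbb E\Gamma=\mathrm{Var}(S)$, and tetrads without a common dyad are uncorrelated. An overlapping pair is counted exactly once in $\Omega_a$, unless it shares a second dyad or contains two opposite dyads. There are $O(M^2\Delta)$ such informative pairs, so $\mathbb E\Omega_a=\mathrm{Var}(S)+o(M^3)$.

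Finally, take $\psi=\exp(\mathrm iu'S/M^{3/2})$ in (8) and sum over $q$. Because $|S(y)-S(y^q)|\le CM$,
$$\mathbb E[S\psi]/M^{3/2}=\mathrm i\,\mathbb E[\psi\Gamma]u/M^3+O(|u|^2M^{-1/2}).$$
The characteristic function $\varphi$ of $S/M^{3/2}$ therefore satisfies $\nabla\varphi(u)=-\Sigma u\,\varphi(u)+o(1)$, locally uniformly. Integration along rays gives the normal limit. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 1

Ties in (1) have probability zero. If $t$ supports $y$, then for any network $y'$ with degrees $d'$,
$$\sum_e(y'_e-y_e)V_e\le-\sum_vt_v(d'_v-d_v)\le\sum_v(\phi_v(d'_v)-\phi_v(d_v)).$$
So $y$ is optimal.

Put $x_i=t_i$ and $x_j=-t_j$. An absent dyad imposes $x_i\le x_j-V_{ij}$, which we view as an arc $i\to j$ of length $-V_{ij}$. A present dyad imposes $x_j\le x_i+V_{ij}$, an arc $j\to i$ of length $V_{ij}$. The interval constraints are arcs to and from an extra node held at zero.

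Such a system is feasible unless it has a simple cycle of negative length. Flipping the dyads on such a cycle would increase (1) by minus its length. So the optimal network is supported. The feasible set is compact and closed under coordinatewise maxima, and hence has a greatest element. This proves (i).

At the greatest element, every node reaches a root along tight arcs. Otherwise all the nodes it reaches could be raised together. A cycle of tight dyads, or a path of them between two roots, forces a signed sum of shocks into a finite set. This has probability zero, which proves (ii). Conversely, a feasible point with such a forest is the greatest element, by induction from the roots.

Fix $y$ and $F$. The map from $(V_e)_{e\in F}$ to $(t_v)_{v\notin R}$ is triangular with diagonal entries $\pm1$. Each dyad of $F$ contributes the density of $V_e$ at $-t_i-t_j$. Every other dyad contributes the probability of its inequality in (2). This description holds for any independent shocks with densities. The logistic density is $p_e(1-p_e)$, which gives (3). ∎

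### B.2. Proof of Lemma 2

Fix a small $\delta>0$. Constants that depend on it are written $C_\delta$.

*Step 1: a modified model.* Let $U'$ have distribution function
$$u\mapsto\exp\Big(-\int_u^\infty\frac{e^{-x}\,dx}{1+\min(e^{-x},\delta)}\Big).$$
Under the quantile coupling, $U'_e\ge U_e$, with equality when $U'_e>\log(1/\delta)$.

For each integer $1\le D<N$, add a multiple of $(n-D-1)_+$ to every cost. Take the multiple so large that, with probability $1-N^{-3}$, the equilibrium $Y'$ for the new costs and shocks has degrees at most $D+1$. We will show that, outside probability $CN^{-3}$, the inequality $(D+\log N)^2\le3cM'$ implies (4) in this modified model.

This suffices, for the following reason. Suppose that $\Delta(Y)=D$ and $(D+\log N)^2\le cM$. With the original shocks, the added costs change neither $Y$ nor $t$. Every link of $Y$ outside $Y'$ has an endpoint with $d_v(Y')\ge d_v(Y)$, since otherwise adding it would improve $Y'$. Hence $M\le3M'$.

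So (4) holds in the modified model, and all its $\mu_e$ are below $\delta$ when $c$ is small. Its present and tight dyads then have $U'_e=U_e$, and its absent dyads have $U_e\le U'_e$. By Lemma 1, the two models have the same $(Y,F,t)$. A union bound over $D$ completes the reduction.

We now work in the modified model and drop the primes.

*Step 2: exponential inequalities.* Let $h_e$ be minus the logarithm of the distribution function of $V_e$ at $-t_i-t_j$. Both $h_e$ and the ratio of the density to the distribution function at that point lie in $[\mu_e/(1+\delta),\mu_e]$. Let $\iota_e=1\{y_e=1\text{ or }e\in F\}$.

Raise the distribution function of each $V_e$ to a non-random power $\lambda_e$. By Appendix B.1, the likelihood ratio of $(Y,F,t)$ is a product over dyads. Its factors are:

- $\lambda_ee^{(1-\lambda_e)h_e}$ on $F$;
- $e^{(1-\lambda_e)h_e}$ on the other absent dyads;
- $(1-e^{-\lambda_eh_e})/(1-e^{-h_e})$ on the other present dyads.

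The last factor lies between $\lambda_e$ and $\lambda_ee^{(1-\lambda_e)h_e}$. The likelihood ratio has mean one, so
$$\mathbb E\prod_e\lambda_e^{\iota_e}e^{(1-\lambda_e)(1-y_e)h_e}\le1\quad\text{if all }\lambda_e\le1,\tag{9}$$
$$\mathbb E\prod_e\lambda_e^{\iota_e}e^{(1-\lambda_e)h_e}\le1\quad\text{if all }\lambda_e\ge1.\tag{10}$$

Let $\chi_i=1\{i\notin R\}$. Isolated nodes are roots, so $\chi_i\le d_i$. The sum of $\iota_e$ is $d_i+\chi_i$ in row $i$, and $d_j+n_j$ in column $j$, where $n_j$ is the number of senders pointing to $j$. Write $\sum'$ for the sum over senders $i\ne j$ with $y_{ij}=0$.

Use (9) with $\lambda_e=1-\delta$ on a single row or column. Outside probability $CN^{-3}$, for all $i,j$,
$${\sum}'\mu_{ij}\le(1+C\delta)(d_j+n_j)+C_\delta\log N,\qquad \sum_{k\ne i}(1-y_{ik})\mu_{ik}\le C_\delta(d_i+\log N).\tag{11}$$

Put $\omega_{ij}=e^{X_{ij}'\beta_0}$, $z_i=\sum_k\omega_{ik}\sigma_k$ and $\alpha_{ij}=\omega_{ij}/z_i\asymp1$. Then $\mu_{ij}=\sigma_j\alpha_{ij}\mu_i$. By sampling columns from $\sigma$ and using Hoeffding's inequality (Maurey's argument), $z$ is within a factor $1\pm\delta$ of an average of $C_\delta\log N$ columns of $\omega$.

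Consider the vector $(\alpha_{ij})_i$, with zeros at the at most $D+2$ senders excluded from $\sum'$. It is therefore within a factor $1\pm C\delta$ of a member of a fixed family with at most $\exp\{C_\delta(D+\log N)\log N\}$ elements. For each member $a$, use (10) with $\lambda_{ik}=1+c\delta a_i$. A union bound gives, outside probability $CN^{-3}$ and for all $j$,
$${\sum}'\mu_{ij}\ge\sigma_j\Big[(1-C\delta){\sum}'\alpha_{ij}(d_i+\chi_i)-C_\delta(D+\log N)\log N\Big].\tag{12}$$

*Step 3: the number of senders pointing to $j$.* Condition on $(Y,R,t)$. Call a sender $i$ *ordinary* if its neighbours, together with the receiver labelled $i$, have $\sigma$-mass at most $\delta$. These masses sum over $i$ to at most $D+2$. So the number $n_0$ of other senders is at most $(D+2)/\delta$.

Let $m=\lceil C_\delta\log N\rceil$. A child of $j$ in $F$ is *light* if it is ordinary and its subtree has $\sigma$-mass at most $\delta/m$. The subtrees are disjoint, so at most $n_0+m/\delta$ children are not light.

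Fix $m$ ordinary non-root senders, and condition on all other arrows. These senders can all be light children of $j$ only if the trees hanging from them have total mass at most $\delta$. In that case, every choice of their arrows outside those trees is acyclic, and the choices for sender $i$ have total weight at least $(1-C\delta)\mu_i$. The conditional probability that all point to $j$ is thus at most the product of the numbers $(1+C\delta)\sigma_j\alpha_{ij}$.

So the $m$th factorial moment of the number of light children is at most $\{(1+C\delta)\sigma_j\sum'\alpha_{ij}\chi_i\}^m$. Markov's inequality gives, outside probability $CN^{-3}$ and for all $j$,
$$n_j\le(1+C\delta)\sigma_j{\sum}'\alpha_{ij}\chi_i+n_0+C_\delta\log N.\tag{13}$$

*Step 4: cancellation.* Combine (11)–(13). The terms in $\chi_i$ cancel up to a factor $C\delta$, and $\chi_i\le d_i$. Therefore
$$\sigma_j\Big[(1-C\delta){\sum}'\alpha_{ij}d_i-C_\delta(D+\log N)\log N\Big]\le C_\delta(d_j+n_0+\log N).$$
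We have $\sum'd_i\ge M-(D+2)^2$. Choose $\delta$ small and then $c$ small, so that the bracket is at least a constant times $M$.

It follows that $\max_j\sigma_j\le C(D+\log N)/M$. This makes every sender ordinary, so $n_0=0$, and the same display gives the first bound in (4). The second bound follows from (11), again because every sender is ordinary. ∎

### B.3. Proof of Theorem 1

Fix $d$ with $\eta\le c$, and write $G=G_d$. Fix $(R,t)$ satisfying (4). Then $\sigma_j\le C\ell\Delta/M$ and $\mu_e\le C\eta$. Non-isolated receivers also satisfy $\sigma_j/d_j\le C\ell/M$. Hence, for non-roots and uniformly in $y$,
$$D_i=\mu_i(1+O(\eta)),\qquad D_j=d_j(1+O(\eta)).$$
Let $G'$ be $G$ or $G$ conditioned on one link.

*Step 1: the product in (7).* For $v\notin R$, put $x_v=D_v/\mathbb E_GD_v-1$. Let $x=\sum_vx_v$ and $\Pi=\prod_v(1+x_v)$. Each $x_v$ is affine in the dyads at $v$, with coefficients at most $C\ell^2\Delta/M$. Lemma A.1(b) gives
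$$\mathbb E_{G'}\sum_vx_v^2\le C\eta,\qquad|\mathbb E_{G'}x|\le C\eta,\qquad\mathrm{Var}_{G'}(x)\le C\eta.$$
The variance bound also holds after tilting by $e^{\lambda x}$ for $0\le\lambda\le2$, since the weights stay bounded. Integrating it twice in $\lambda$ gives $\mathbb E_{G'}(e^x-1)^2\le C\eta$. Since $0\le e^x-\Pi\le|e^x-1|+\sum_vx_v^2$, we obtain
$$\mathbb E_{G'}|\Pi-1|\le C\sqrt\eta.\tag{14}$$

*Step 2: the determinant in (7).* Apply Lemma A.2 with the vector $\sigma$ of Section 4.2. Let $a_{ik}=\alpha_{ik}$ for $i\notin R$, with $\alpha_{ik}$ as in Appendix B.2, and let $a_{ik}=1$ for $i\in R$. These numbers do not depend on $y$.

For $i\notin R$, we have $A(i,k)=a_{ik}\sigma_k(1+O(\eta))$, except that $A(i,k)=0$ when $y_{ik}=1$ or $k=i$. So, for $j\notin R$, row $j$ of $\bar K$ is within $C\eta$ in $L^1$ of $\big(\sigma_k\sum_iy_{ij}a_{ik}/d_j\big)_k$, and
$$\kappa_j=(1+O(\eta))\sum_{i\in R}y_{ij}/d_j.$$
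For $j\in R$, the row is $\sigma'$ and $\kappa_j=1$. The hypotheses of Lemma A.2 hold. Between two networks, $\log\theta$ and $\nu$ therefore change by at most $C\ell|y-y'|/M+C\eta$.

Stationarity gives
$$\frac{\nu_k}{\sigma_k}=\sum_{j\in R}\nu_j+\sum_{j\notin R}\frac{\nu_j}{d_j}\sum_iy_{ij}a_{ik}+O(\eta).$$
Here we used that at most $\Delta+1$ senders are exceptional for $k$, and that each has total weight at most $C\ell\Delta/M$ in the double sum.

Thus $u_k=\theta\nu_k/\sigma_k$ is of order one and changes by at most $C\ell|y-y'|/M+C\eta$. By infimal convolution, it is within $C\eta$ of a $C\ell/M$-Lipschitz function. With $\bar u_k=\mathbb E_Gu_k$, Lemma A.1(b,c) and (14) give
$$\mathbb E_{G'}|\Pi u_k-\bar u_k|\le C\sqrt\eta.\tag{15}$$

*Step 3: an affine approximation.* The function $\Psi$ is proportional to $\sum_k\sigma_k\kappa_k\Pi u_k$. Apply (15) to each term, conditioning on $y_{ik}=1$ in the terms that contain this factor. Then $\Psi/\mathbb E_G\Psi$ is within $C\sqrt\eta$, in $L^1(G)$, of the density
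$$f(y)=f_0+\sum_ef_ey_e\ \propto\ \sum_{k\in R}\sigma_k\bar u_k+\sum_{k\notin R}\sum_{i\in R}\sigma_k\bar u_k\frac{y_{ik}}{d_k}.$$

Let $m_R$ be the total degree of the root senders. By Lemma A.1(a), the expression on the right has mean at least $cm_R/M$. So, on dyads that can be present,
$$0\le f_{ik}\le C\ell\,1\{i\in R\}/m_R.\tag{16}$$
If $m_R=0$, then $f$ is constant.

*Step 4: comparing the two extreme price vectors.* If $m_R$ is small, $f$ need not be close to a constant. We therefore repeat the whole argument with senders and receivers interchanged. This uses the opposite extreme supporting vector, with a root set $R'$. It gives an affine density $f'$ with $0\le f'_{ik}\le C\ell\,1\{k\in R'\}/m'_R$, where $m'_R$ is the total degree of the receivers in $R'$.

For any two such densities, Lemma A.1(a) and (16) yield
$$\mathbb E_G[ff']\le1+C\eta+C\sum_{i\in R,\,k\in R'}\frac{\ell^2}{m_Rm'_R}\frac{d_id_k}{M}\le1+C\eta.$$

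Set $f=1$ or $f'=1$ when the corresponding version of (4) fails. Let $\varepsilon_d$ be the probability, given $d$, that either version fails. Average $f$ and $f'$ over their respective roots and effects given $d$, and call the results $F_1$ and $F_2$.

Both are within $C(\sqrt\eta+\varepsilon_d)$ in $L^1(G)$ of the *same* function, namely the density of $\mathcal L(Y\mid d)$. Also $\mathbb E_G[F_1F_2]\le1+C\eta$. Since $\min(F_1,F_2)^2\le F_1F_2$,
$$\mathbb E_G\big(\min(F_1,F_2)-1\big)^2\le C\eta+\mathbb E_G|F_1-F_2|\le C(\sqrt\eta+\varepsilon_d).$$
Hence $\|\mathcal L(Y\mid d)-G_d\|_{TV}\le C(\eta^{1/4}+\sqrt{\varepsilon_d})$.

Finally, Lemma 2 gives $\mathbb E[\sqrt{\varepsilon_d}\,1\{\eta\le c\}]\le C/N$, and $\eta\ge1/N$ always. For $\eta>c$ the bound is trivial. ∎

### B.4. Proof of Theorem 2

By Theorem 1, we may assume that $Y$ has law $G_d$ given $d$. Lemma A.1(c) supplies the concentration required in Lemma A.3, with $F$ empty.

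For $T=\sum_ey_eX_e$, identity (8) gives $\mathbb E[ST'\mid d]=\mathbb E[H\mid d]$. Lemma A.1(b) gives $\mathrm{Var}(T\mid d)\preceq CMI$. By Assumption 3.1 and the Cauchy–Schwarz inequality, $\mathrm{Var}(S\mid d)\succeq cM^3I$ with probability tending to one.

The score is the gradient of a concave criterion, and $|H(\beta)-H|\le CM^2|\beta-\beta_0|$. Since $S=O_p(M^{3/2})$, the estimator exists with probability tending to one, and
$$\hat\beta-\beta_0=H^{-1}S+o_p(M^{-1/2}).\tag{17}$$
Moreover, $|S_{ij}(\beta)-S_{ij}|\le C|\beta-\beta_0|(My_{ij}+d_id_j)$, and $\sum_{ij}(My_{ij}+d_id_j)^2\le CM^3$. So $\Omega_a(\hat\beta)=\Omega_a+o_p(M^3)$. Apply Lemma A.3 conditionally on $d$, along subsequences. ∎

### B.5. Proof of Lemma 3

All effects lie in $[-L,L]$. Dyads with $V_e>2L$ are present, and those with $V_e<-2L$ are absent. With probability tending to one, every node therefore has at least $cN$ present and $cN$ absent dyads. Likewise, for all $j\ne k$, at least $cN$ senders have $(i,j)$ present and $(i,k)$ absent. In particular $M\asymp N^2$.

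*Step 1: a law of large numbers.* Let $\psi_{d,F,t}$ be a measurable family of $C/N^2$-Lipschitz functions on all networks. The density (3) is at most $P_t(y)$. There are $e^{O(N\log N)}$ pairs $(d,F)$, and the effects range over a volume $e^{O(N)}$. The bounded differences inequality under $P_t$ gives
$$\mathbb P\big(|\psi_{d,F,t}(Y)-\mathbb E_{P_t}\psi_{d,F,t}|>\varepsilon\big)\le e^{CN\log N-c\varepsilon^2N^2}\to0.\tag{18}$$

Under $P_t$, we have $\mathbb E[S_e\mid y_e]=s_e(y_e-p_e)$. The remainder has variance $O(N^3)$, since only $O(N^3)$ pairs of tetrads containing $e$ share another dyad. Also $\mathbb E_{P_t}H=\sum_q\pi_qW_q\tilde X_q'=\sum_ew_es_eX_e'$. So (18) gives the expansions of $H$ and $\Omega_1$.

Deleting the tetrads that meet $F$ changes $H$ by $O(N^3)$ and $\Omega_a$ by $O(N^5)$. Given $(d,F,t)$, the network has the law $G'$ of Lemma A.3. By (18) and boundedness, the statistics in that lemma concentrate at their conditional means. This gives the expansion of $\Omega_2$ and the normal approximation for $S^\circ$.

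*Step 2: the price-setting dyads.* Condition on $(Y,R,t)$ and apply Lemma A.2 with uniform $\sigma$. The properties of $Y$ listed above give $\bar K(j,k)\asymp1/N$ for $j\ne k$, so $\nu_k\asymp1/N$.

There is at least one root. If some receiver is a root, its $\kappa_j$ equals one. Otherwise a root sender has $cN$ neighbours with $\kappa_j\ge c/N$. Thus the independent arrows contain no cycle with probability at least $c/N$.

Events of exponentially small probability for independent arrows therefore remain negligible for $F$. By Hoeffding's inequality, the largest degree in $F$ is $o_p(N)$, and
$$\sum_{e\in F}S_e=\sum_{v\notin R}b_v(Y)+o_p(N^3),$$
where $b_v(y)$ is the mean of $S_e$ under the arrow law at $v$.

Only $o_p(N^3)$ tetrads contain two dyads of $F$. Indeed, $o_p(N^2)$ pairs of its dyads share a node, and each such pair lies in at most $N$ tetrads. Every other pair lies in at most one. So $S-S^\circ=\sum_{e\in F}S_e+o_p(N^3)$.

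Under $P_t$, replace $S_e$ by $s_e(y_e-p_e)$. Up to $o(N^2)$ in mean, this gives
$$b_i(y)=-\frac{\sum_{e\ni i}w_ep_es_e}{\sum_{e\ni i}w_e},\qquad b_j(y)=\frac{\sum_{e\ni j}w_e(1-p_e)s_e}{\sum_{e\ni j}w_e}.$$
Both equal $b_v$, because $\sum_{e\ni v}w_es_e=0$ by the definition of $s_e$. Here we truncate the denominators $D_v$ below at a small multiple of $N$, which does not affect $b_v(Y)$ with probability tending to one. After truncation, $N^{-3}\sum_v|b_v(y)-b_v|$ is $C/N^2$-Lipschitz. By (18), it is $o_p(1)$ at $Y$. ∎

### B.6. Proofs of Theorems 3 and 4

For $W_q=\tilde X_q$, Lemma 3, Assumption 3.1 and the Cauchy–Schwarz inequality give $\sum_ew_es_es_e'\succeq cN^6I$ with probability tending to one. Also $S=O_p(N^3)$. Expansion (17) and the plug-in argument that follows it apply unchanged. This proves Theorem 3.

Since $\hat\beta-\beta_0=O_p(1/N)$, with probability tending to one $\bar\beta$ equals the rounding of $\beta_0$. We may use that rounding instead. Conditionally on the grid shift, the instruments of Section 5.3 are then bounded functions of $d$, so Lemma 3 applies.

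Write $\bar d(t)$ for the expected degrees under $P_t$. By (18), $\|d-\bar d(t)\|_1=o_p(N^2)$. For bounded $t,t^\dagger$,
$$\sum_v(t_v-t^\dagger_v)\big(\bar d_v(t)-\bar d_v(t^\dagger)\big)\ge c\sum_{i\ne j}(t_i+t_j-t^\dagger_i-t^\dagger_j)^2.\tag{19}$$
The first-order condition for the fitted effects $\hat t$ gives $(\hat t-t)'(d-\bar d(\hat t))\ge-CN^2|\bar\beta-\beta_0|$. Together with (19), this yields $\sum_e|\hat p_e-p_e|=o_p(N^2)$.

Fix one covariate. By Assumption 5.2, any residual array $x$ formed with $p$ and coefficients in $[-L_1,L_1]$ satisfies
$$\sum_ew_ex_e^2=\sum_ew_eX_e^{*2}+\sum_ew_e(x_e-X_e^*)^2+o_p(N^2),$$
uniformly in the coefficients. Replacing $p,w$ by $\hat p,\hat w$ changes the criterion uniformly by $o_p(N^2)$. So $\sum_e|\hat x_e-X_e^*|^2=o_p(N^2)$, and $\hat{\mathcal I}=\mathcal I_N+o_p(1)$.

It follows that $\pi_qW_q$ differs from $\sum_{e\in q}\epsilon_{qe}w_eX_e^*$ by $o_p(1)$ on average over $q$. The row and column sums of $w_eX_e^*$ are $o_p(N)$ on average. Summing over $q\ni e$ gives $\sum_e|s_e-N^2X_e^*|=o_p(N^4)$. Assumption 5.2 and Lemma 3 now imply
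$$\sum_v|b_v|=o_p(N^3),\qquad H=N^4\mathcal I_N+o_p(N^4),\qquad\sum_ew_es_es_e'=N^6\mathcal I_N+o_p(N^6).$$
A Taylor expansion gives $\check\beta-\beta_0=H^{-1}S+o_p(1/N)$, and Lemma 3 completes the proof. ∎

### B.7. Proof of Theorem 5

*Part (ii).* Under (5), the supporting effects satisfy $(t_v-t_v^0-h_v/N)(d_v-r_v)\le0$. Sum over $v$, and use (19) with $\|d-\bar d(t)\|_1=o_p(N^2)$. This gives
$$\sum_{i\ne j}(t_i+t_j-t_i^0-t_j^0)^2=o_p(N^2).\tag{20}$$
The link probabilities thus agree on average with those of the baseline. Assumption 5.2 carries over with the same limit $\mathcal I$, and Assumption 3.1 carries over by Lemma 3. Theorem 4 applies.

*Part (i), Step 1: one sender with a quota.* Keep the receiver effects at their baseline values, so that the rows are independent. Fix sender $i$. Write $p_j,w_j$ for its baseline quantities, and put
$$u_j=y_j-p_j,\qquad r=\sum_jy_j,\qquad\bar w_i=\sum_jw_j,\qquad\bar p_i=\frac{\sum_jw_jp_j}{\bar w_i},\qquad\zeta_i=\sum_j(p_j-\bar p_i)u_j.$$

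Draw a quota from the baseline law of $r$, and let the sender choose that many of its best links. Integrate over the value of the best rejected link. The density of the row relative to the baseline is then
$$f_i(y)=\sum_j(1-y_j)c_j(r),\qquad c_j(r)=\int P_\tau(r)\,p_j(\tau)\,d\tau,$$
where $P_\tau(r)$ and $p_j(\tau)$ are computed with sender effect $\tau$. The law of $r$ is unchanged, so $\mathbb E[f_i\mid r]=1$ and
$$f_i-1=-\sum_jc_j(r)\big(y_j-\mathbb E[y_j\mid r]\big).$$

Call $r$ *typical* if $|r-\bar d_i|\le N^{2/3}$ and $|\mathbb E[\sum_jp_ju_j\mid r]|\le N^{2/3}$. By the inequalities of Hoeffding and Jensen, other values have probability $O(e^{-cN^{1/3}})$.

For typical $r$, the function $\tau\mapsto\log P_\tau(r)$ is concave. Its mode is within $O(N^{-1/3})$ of $t_i^0$, and its curvature is of order $N$ nearby. So $c_j(r)$ is a common multiple of $p_j+o(1)$, uniformly in $j$. The identity $\mathbb E[f_i\mid r]=1$ determines the multiple, and gives $c_j(r)=p_j/\bar w_i+o(1/N)$.

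Given $r$, the $y_j$ are pairwise negatively correlated, by Newton's inequalities. Their sum is fixed, so $\mathrm{Var}(\sum_ja_jy_j\mid r)\le\sum_ja_j^2$. The $o(1/N)$ errors therefore contribute $o(N^{-1/2})$ to $f_i$ in $L^2$.

Next, the pairwise difference
$$y_j(1-y_k)(1-p_j)p_k-y_k(1-y_j)(1-p_k)p_j=w_ku_j-w_ju_k+(p_j-p_k)u_ju_k$$
has mean zero given $r$. Multiply it by $p_j/\bar w_i$ and sum over $j,k$. The result is $\zeta_i$ plus a quadratic term that is $O(1)$ in $L^2$. Hence $\mathbb E[\zeta_i\mid r]=O(1)$ in $L^2$, and, uniformly in $i$,
$$(f_i-1)1\{r\text{ typical}\}=-\zeta_i/\bar w_i+o(N^{-1/2})\quad\text{in }L^2.\tag{21}$$

*Step 2: local alternatives.* Let $\gamma_i\ge0$ be bounded scalars and let $s\ge0$ be small. Independently give each sender such a random quota with probability $s\gamma_i\bar w_i/N$.

With probability tending to one, all quotas are typical, and the penalty $|n-r_i|$ produces the same choices as the hard quota. This law is thus within $o(1)$, in total variation, of a mixture of models of the form (5). Regularity along all sequences of targets implies uniformity over them. So a regular estimator has its usual limit law under the mixture.

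The law is also within $o(1)$ of the one with likelihood ratio
$$\prod_i\Big(1+\frac{s\gamma_i\bar w_i}{N}(f_i-1)1\{r_i\text{ typical}\}\Big).$$
By (21) and independence across rows, its logarithm is $s\xi_N-\tfrac12s^2\mathrm{Var}(\xi_N)+o_p(1)$, where $\xi_N=-N^{-1}\sum_i\gamma_i\zeta_i$. The same construction applies to receivers.

The same expansion holds for changes of order $1/N$ in the exogenous effects, with scores $N^{-1}\sum_e(h_i+h_j)(y_e-p_e)$. It also holds for changes in $\beta$, with score $N^{-1}\sum_eX_e(y_e-p_e)$.

*Step 3: the bound.* We follow the standard argument for regular estimators (van der Vaart, 1998, Chapter 25). Split the coefficients $\gamma_v$ in Assumption 5.2 into positive and negative parts. Then
$$\xi_N^*=N^{-1}\sum_eX_e^*(y_e-p_e)$$
is the score for $\beta$ plus a finite linear combination of the nuisance scores above.

Pass to a subsequence on which these scores and $N(T_N-\beta_0)$ converge jointly under the baseline. Denote the limit of the latter by $T$. For each limiting nuisance score $\xi$, Le Cam's third lemma and regularity give
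$$\mathbb E\big[Te^{s\xi-s^2\mathrm{Var}(\xi)/2}\big]=\mathbb ET\qquad\text{for small }s\ge0.$$
Since $T$ has finite variance, we may differentiate at zero and obtain $\mathrm{Cov}(T,\xi)=0$. For the score of $\beta$, the same argument gives covariance $I$.

Hence $\mathrm{Cov}(T,\xi^*)=I$, while $\mathrm{Var}(\xi^*)=\mathcal I$. The joint covariance matrix of $(T,\xi^*)$ is positive semidefinite. So $\mathcal I$ is nonsingular and $\Sigma\succeq\mathcal I^{-1}$. ∎

### B.8. Proof of Proposition 1

The costs have the form (5) with $t^0=0$, so (20) holds. A positive fraction of the nodes have zero cost, and hence $t_v=0$. Together with (20), this implies $\sum_vt_v^2=o_p(N)$. A node with cost $|n-N/2|$ can be a root only if $|t_v|=1$, while every zero-cost node is a root. There are therefore $\rho N+o_p(N)$ non-roots.

By (20), we may evaluate the sums in Lemma 3 at $t=0$. There $w_e=w=1/(4\cosh^2(\beta_0/2))$. For a tetrad containing $e=(i,j)$, with other nodes $l$ and $k$, we have $\epsilon_{qe}\tilde X_q=4X_e$ if $A_l\ne A_i$ and $B_k\ne B_j$. Otherwise $\tilde X_q=0$. All tetrads of the first kind have the same value $\pi_q=\pi$. To first order,
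$$s_e=\frac{N^2\pi X_e}{w},\qquad H=N^4\pi,\qquad\Omega_a=\frac{N^6\pi^2}{w},\qquad b_v=-\frac{N^2\pi\tanh(\beta_0/2)}{2w}.$$

Assumption 3.1 holds. To first order, the bias in Theorem 3 is $-\rho\sinh(\beta_0)/N$, and the standard error is $2\cosh(\beta_0/2)/N$. Their ratio is $-\rho\sinh(\beta_0/2)$.

Finally, suppose that the network is redrawn from $G_d$ given its degrees. By (8), $S/N^3$ then has mean zero and bounded variance, so it cannot converge to a law with nonzero mean. In equilibrium it does converge to such a law when $\rho\beta_0\ne0$. The total variation distance between the two laws therefore does not tend to zero. ∎
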